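# Derivative Estimation with Jittered Sampling Times: Minimax Rates for Bounded Jitter of Unknown Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a regression function and its derivatives can be estimated when observations are scheduled on an equispaced grid but taken at randomly perturbed, unrecorded times (jitter, or Berkson errors). The jitter is i.i.d., centered and bounded by $\tau$. The additive noise is i.i.d., centered, independent of the jitter and subexponential with scale $\sigma$. The regression function lies in a Hölder ball of smoothness $s>1$. Only $s$, $\sigma$ and $\tau$ are given: neither distribution is known and there is no side information.

For the largest pointwise risk over the closed design interval, we obtain the minimax rate for all $\sigma,\tau\in[0,1]$ and every derivative order $0\le q<s$, up to constants depending only on $s$. It equals the worst-case rate for a known jitter distribution plus one term for each jitter cumulant of order $2\le j<s-q$. The terms with $j\ge3$ are shown to be sharp at an endpoint. Linear smoothers cannot reduce the worst-case error below order $\tau^2$. The optimal estimator passes this barrier whenever that is possible, by recovering the cumulants of the jitter from second differences of the data. With high probability, not knowing $\tau$ costs at most a power of $\log n$.

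**Keywords:** nonparametric derivative estimation, jitter, Berkson errors, empirical cumulant, minimax rate

## 1. Introduction

We first review earlier work and state our objective. We then introduce the model and the local polynomial fit on which the estimator is built.

### 1.1 Earlier Methods And Objectives

For a regression function of smoothness $s$, the optimal pointwise rate for the $q$th derivative is $n^{-(s-q)/(2s+1)}$ (Stone, 1980). De Brabanter et al. (2013) approached derivative estimation through empirical derivatives, which are weighted sums of difference quotients on an equispaced grid. They motivated this design by sensors that measure at scheduled times. Their method has since been optimized (Dai et al., 2016), made robust (Wang et al., 2019) and extended to random design (Liu and De Brabanter, 2020). In all of this work the design points are known exactly.

A scheduled time, however, need not be the time at which the measurement is taken. The same holds for a prescribed dose or a nominal age. This is the error model of Berkson (1950). Its nonparametric theory rests on deconvolution with a known error distribution (Delaigle et al., 2006; Meister, 2010; Proksch et al., 2022). Unknown error distributions have been handled in parametric models through two conditional moments (Huwang and Huang, 2000; Wang, 2004), and nonparametrically with an instrumental variable (Schennach, 2013).

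For the different model of classical measurement error, Schennach and Hu (2013) proved identification without side information. Chesher (1991) and Evdokimov and Zeleneev (2023) corrected small errors by expanding in their moments.

The idea closest to ours comes from waveform metrology. The variance of a jittered observation is approximately the noise variance plus the jitter variance times the squared slope. This relation has been used to estimate the jitter variance and to correct the waveform (Cox et al., 1993; Coakley et al., 2003). To our knowledge, it has not been determined how far such self-calibration can go, and no minimax rate is available for nonparametric Berkson regression when the error distribution is unknown and there is no side information.

We find this rate for bounded jitter. A variance correction is not enough in general. Each cumulant of order below $s-q$ has its own detection threshold and contributes its own term to the rate. The upper bound requires no knowledge of the noise distribution, while the matching lower bound holds even for known Gaussian noise.

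Section 2 constructs the estimator. Section 3 gives the minimax rate and discusses the boundary. Section 4 removes the need to know the size of the jitter, Section 5 works out examples, and Section 6 concludes. All proofs are in the appendices.

### 1.2 The Model And Local Polynomial Regression

Let $x_i=i/n$. We observe

$$Y_i=m(x_i+U_i)+e_i,\qquad i=1,\dots,n. \tag{1}$$

The $U_i$ are copies of $U$, the $e_i$ are copies of $e$, and all these variables are independent and unobserved. For given $\sigma,\tau\in[0,1]$ we assume

$$\mathbf E U=0,\qquad |U|\le\tau,\qquad \mathbf E e=0,\qquad \mathbf E\exp(|e|/\sigma)\le3,$$

with $e=0$ if $\sigma=0$. The last condition holds for $e\sim\mathcal N(0,\sigma^2)$.

Fix $s>1$ and let $p$ be the largest integer strictly below $s$. The function $m:\mathbb R\to\mathbb R$ belongs to the class $\Sigma_s$ defined by

$$\|m^{(r)}\|_\infty\le1\quad(1\le r\le p),\qquad |m^{(p)}(x)-m^{(p)}(y)|\le|x-y|^{s-p}. \tag{2}$$

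A *model* is a choice of $m$ and of the two distributions, and $\mathcal M$ is the set of all models. The target is $m^{(q)}$ for an integer $0\le q\le p$, and we put $J=p-q$. Throughout, $c$ and $C$ are positive constants depending only on $s$, and $n\ge n_0(s)$. For a random variable $\xi$ we write $\|\xi\|_k=(\mathbf E|\xi|^k)^{1/k}$.

The mean of $Y_i$ is $G(x_i)$, where $G(x)=\mathbf E\,m(x+U)$. Clearly $G\in\Sigma_s$. Write $g_r=G^{(r)}$ and take the bandwidth

$$h=\max\Big\{\frac1n,\ \tau,\ \Big(\frac{\sigma^2}{n}\Big)^{1/(2s+1)},\ \Big(\frac{\tau^2}{n}\Big)^{1/(2s+1)}\Big\}\le1. \tag{3}$$

Fit a polynomial of degree $p$ by least squares to the $\max\{p+1,\lceil nh\rceil\}$ design points nearest to $x$ (Fan and Gijbels, 1996). Let $\hat g_r(x)$ be its $r$th derivative at $x$. The following bound is standard.

**Proposition 1** *For every model in $\mathcal M$, every $x\in[0,1]$ and every $k\ge2$,*

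$$\zeta(x):=1+\sum_{r=0}^p\frac{|\hat g_r(x)-g_r(x)|}{h^{s-r}}\qquad\text{satisfies}\qquad\|\zeta(x)\|_k\le Ck^C. \tag{4}$$

Proof: given in Appendix A. ■

## 2. Derivative Estimation Under Jitter

The local polynomial fit estimates the derivatives of $G$, whereas we want those of $m$. In this section we express the difference through the cumulants of the jitter and then estimate these cumulants.

### 2.1 The Effect Of Jitter

Let $\kappa_l$ be the $l$th cumulant of $U$, so that $\kappa_1=0$. The moment-cumulant formula gives $|\kappa_l|\le(l\tau)^l$. Define coefficients $c_l$ and the Appell polynomials $A_r$ by

$$\sum_{l\ge0}c_l(\kappa)t^l=\exp\Big(-\sum_{l\ge2}\frac{\kappa_lt^l}{l!}\Big),\qquad A_r(u)=\sum_{l=0}^rc_l(\kappa)\frac{u^{r-l}}{(r-l)!}. \tag{5}$$

Thus $c_0=1$, $c_1=0$, $c_2=-\kappa_2/2$ and $A_1(u)=u$. A polynomial in the cumulants has *weight* $l$ if each of its monomials $\kappa_{i_1}\cdots\kappa_{i_a}$ has $i_1+\dots+i_a=l$. Both $c_l$ and $\mathbf EU^l$ have weight $l$.

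**Proposition 2** *For every model in $\mathcal M$, all $x\in\mathbb R$, $|u|\le\tau$ and $0\le r\le p$,*

$$\Big|m(x+u)-\sum_{l=0}^pg_l(x)A_l(u)\Big|\le C\tau^s, \tag{6}$$

$$\Big|m^{(r)}(x)-\sum_{l=0}^{p-r}c_l(\kappa)\,g_{r+l}(x)\Big|\le C\tau^{s-r}. \tag{7}$$

Proof: given in Appendix A. ■

By (7), it suffices to estimate $\kappa_2,\dots,\kappa_J$. If $J\le1$ there is nothing to correct and our estimator is $\hat g_q$. For the rest of this section let $J\ge2$.

For $2\le j\le J$, let $K_j(x)$ be the $j$th cumulant of $m(x+U)+e$. Expansion (6) suggests

$$K_j(x)\approx\operatorname{cum}_j(e)+\kappa_j\,g_1(x)^j+\Psi_j(g(x);\kappa), \tag{8}$$

where

$$\Psi_j(g;\kappa)=\sum_{\substack{r_1,\dots,r_j\ge1\\ j<r_1+\dots+r_j\le J}}g_{r_1}\cdots g_{r_j}\,Q_{\mathbf r}(\kappa).$$

Here $Q_{\mathbf r}(\kappa)$ is the joint cumulant of $A_{r_1}(U),\dots,A_{r_j}(U)$. It is a fixed polynomial of weight $|\mathbf r|=r_1+\dots+r_j$, so $\Psi_j$ involves only $\kappa_2,\dots,\kappa_J$. For $J=3$, for instance, $\Psi_2=\kappa_3g_1g_2$ and $\Psi_3=0$.

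The error in (8) is bounded in Appendix B. The unknown noise enters (8) only as a constant, so it cancels when two locations are compared.

### 2.2 Empirical Cumulants

The functions $K_j$ can be estimated without fitting the regression function. We extend the second-difference variance estimator of Gasser et al. (1986) to higher cumulants.

Split the indices into consecutive blocks of length $3J$, discarding an incomplete last block. Let $z_t$ be the first design point of block $t$. The block consists of $J$ consecutive triples, which give independent second differences $D_{t,1},\dots,D_{t,J}$ of the form $Y_i-2Y_{i+1}+Y_{i+2}$. The *empirical cumulant* of order $j$ is

$$T_{j,t}=\frac1{2+(-2)^j}\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{a=1}^{|\pi|}D_{t,a}^{|\pi_a|}. \tag{9}$$

The sum runs over the set partitions $\pi$ of $\{1,\dots,j\}$, with parts $\pi_1,\pi_2,\dots$ ordered by their smallest elements. If the whole block were scheduled at $z_t$, the moment-cumulant formula would give $\mathbf ET_{j,t}=K_j(z_t)$ exactly.

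### 2.3 The Corrected Estimator

To estimate $m^{(q)}(x_0)$ for $x_0\in[0,1]$, proceed as follows.

1. Put $\hat\rho=\max_{2\le r\le p}|\hat g_r(x_0)|^{1/(s-r)}$. Let $I$ be the longest closed dyadic subinterval of $[0,1]$ that contains $x_0$ and has length at most $\hat\rho$ (the left one if there are two). Partition $I$ into $M$ cells of equal length. The integer $M$ depends only on $s$ and is fixed in Appendix B.

2. The *cell mean* of a sequence indexed by $t$ is its average over the $z_t$ in that cell. For each $j$, let $\Lambda_j$ take the difference of the means over two cells. The two cells are chosen to maximize $\Lambda_j[\hat g_1^{\,j}]$, where $\hat g_1$ is evaluated at the $z_t$.

3. Let $\operatorname{clip}_j$ be the projection onto $[-(j\tau)^j,(j\tau)^j]$, and let $\mathcal B$ be the product of these intervals. Let $\hat\kappa$ be the lexicographically smallest solution $\theta\in\mathcal B$ of

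$$\theta_j=\operatorname{clip}_j\left(\frac{\Lambda_j[\,T_j-\Psi_j(\hat g;\theta)\,]}{\Lambda_j[\hat g_1^{\,j}]}\right),\qquad j=2,\dots,J. \tag{10}$$

4. Report

$$\hat m_q(x_0)=\sum_{l=0}^Jc_l(\hat\kappa)\,\hat g_{q+l}(x_0). \tag{11}$$

System (10) has a solution by Brouwer's fixed point theorem. If $\hat\rho=0$, a cell contains no $z_t$, or a denominator in (10) vanishes, we set $\hat\kappa=0$.

## 3. Optimal Rates Of Convergence

We now show that (11) is minimax optimal, and compare it with linear methods and with estimators that know the jitter distribution.

### 3.1 The Minimax Rate And Its Properties

Define

$$R_n=h^{s-q}+\sum_{2\le j<s-q}\tau^j\,h_j^{\,s-q-j},\qquad h_j=\min\left\{1,\ \Big(\frac{\sigma^{2j}}{n\tau^{2j}}\Big)^{1/(2j(s-1)+1)}\right\}. \tag{12}$$

The sum runs over $j=2,\dots,J$ and is zero when $\tau=0$.

The widths $h_j$ have a simple interpretation. A feature of $m$ with width $\lambda$ and height $\lambda^s$ has slope of order $\lambda^{s-1}$ and covers $n\lambda$ observations. It reveals the $j$th cumulant of the jitter through $K_j$ once $n\lambda(\tau\lambda^{s-1}/\sigma)^{2j}$ is large. The widest feature that fails to do so has width $h_j$, and the bias left on it is $\tau^jh_j^{s-q-j}$.

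**Theorem 3** *For every model in $\mathcal M$, every $x_0\in[0,1]$ and every $k\ge2$,*

$$\|\hat m_q(x_0)-m^{(q)}(x_0)\|_k\le Ck^CR_n.$$

Proof: given in Appendix B. ■

**Theorem 4** *Let $\mathcal M_0\subset\mathcal M$ consist of the models with $e\sim\mathcal N(0,\sigma^2)$. Put*

$$L(x)=\inf_T\sup_{\mathcal M_0}\mathbf E|T-m^{(q)}(x)|,$$

*where the infimum is over all estimators. Then $\sup_{x\in[0,1]}L(x)\ge cR_n$.*

*If $h>1/n$, then moreover $L(1)\ge cR_n$, and every $x\in[0,1]$ satisfies*

$$L(x)\ge c\big(h^{s-q}+\tau^2h_2^{s-q-2}\big),$$

*where the last term is omitted if $s-q\le2$.*

Proof: given in Appendix C. ■

To compare methods, let

$$\mathcal R=\inf_T\ \sup_{x\in[0,1]}\ \sup_{\mathcal M}\ \mathbf E|T(x)-m^{(q)}(x)|.$$

Let $\mathcal R_{\rm lin}$ be the same quantity with $T(x)=w_0(x)+\sum_iw_i(x)Y_i$ for nonrandom weights. This form covers empirical derivatives, local polynomial fits, smoothing splines and their compositions, for any fixed tuning parameters. Let $\mathcal R_{\rm known}$ be the minimax risk when the distribution of $U$ is given to the estimator, maximized over that distribution.

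**Corollary 5** *Uniformly in $\sigma,\tau\in[0,1]$, with constants depending only on $s$,*

$$\mathcal R_{\rm known}\asymp h^{s-q},\qquad\mathcal R\asymp R_n,\qquad\mathcal R_{\rm lin}\asymp h^{s-q}+\tau^2.$$

Proof: given in Appendix D. ■

The sum in (12) is therefore the price of not knowing the jitter distribution. Not knowing the noise distribution changes the rate only by a constant relative to known Gaussian noise. By Theorem 3, $R_n$ is also the minimax rate in root mean squared error.

### 3.2 The Boundary And The Interior

The least favorable functions for the $j$th term are exponentials. For them jitter acts as multiplicative noise, whose mean is confounded with the amplitude of the function. An exponential with rate $1/h_j$ is largest at an end of the design interval. The lower bound is therefore obtained at the most recent time $x=1$, which is the point of interest in real-time differentiation.

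When $h>1/n$, Theorem 4 also gives the exact rate at every interior point if $s-q\le3$, and more generally whenever the terms with $j\ge3$ do not dominate (12). When they do dominate, we prove that $R_n$ is an upper bound at interior points but do not claim that it is sharp there.

## 4. Unknown Size Of The Jitter

Estimator (11) uses the bound $\tau$. It can be selected by the method of Lepski (1990), in the intersection form of Goldenshluger and Nemirovski (1997).

Let $\tau_a=2^{-a}$ for $a=0,\dots,\lceil s\log_2n\rceil$. For each $a$, compute the estimator with $\tau_a$ in place of $\tau$. Surround it by the closed interval of radius $(\log n)^{C_0}R_n(\tau_a)$, where $C_0=C_0(s)$ is sufficiently large. Intersect these intervals in order of increasing $a$, and let $\tilde m_q(x_0)$ be the midpoint of the last nonempty intersection.

**Corollary 6** *The estimator $\tilde m_q$ uses $s$ and $\sigma$ but not $\tau$. For every $\tau\in[0,1]$, every model with jitter bounded by $\tau$ and every $x_0\in[0,1]$, with probability at least $1-1/n$,*

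$$|\tilde m_q(x_0)-m^{(q)}(x_0)|\le C(\log n)^{C_0}R_n(\tau).$$

Proof: given in Appendix D. ■

## 5. Examples

### 5.1 Fixed Noise Level

Let $\sigma=1$ and $\tau=n^{-\alpha}$ with $\alpha>0$. Then $\mathcal R\asymp n^{-\psi(\alpha)}$, where

$$\psi(\alpha)=\min\left\{\frac{s-q}{2s+1},\ (s-q)\alpha,\ \min_{2\le j<s-q}\Big[j\alpha+\frac{(s-q-j)(1-2j\alpha)_+}{2j(s-1)+1}\Big]\right\}.$$

Table 1 evaluates this for the first derivative when $s=5$.

| Range of $\alpha$ | $\psi(\alpha)$ | Dominant source of error |
|---|---|---|
| $(0,\,1/31]$ | $4\alpha$ | features narrower than the jitter |
| $[1/31,\,33/523]$ | $(1+69\alpha)/25$ | third cumulant of the jitter |
| $[33/523,\,23/143]$ | $(2+26\alpha)/17$ | variance of the jitter |
| $[23/143,\,\infty)$ | $4/11$ | additive noise |

Table 1: Minimax exponents for $q=1$, $s=5$ and $\sigma=1$. The exponent is $\min\{2\alpha,4/11\}$ for linear methods and $\min\{4\alpha,4/11\}$ for a known jitter distribution.

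As $s\to\infty$ with $q$ and $\alpha$ fixed,

$$\psi(\alpha)\to\min_{j\ge1}\Big\{(j-1)\alpha+\frac1{2j}\Big\}.$$

For $j\ge2$, the index $j$ is the unique minimizer when $1/(2j(j+1))<\alpha<1/(2j(j-1))$. Hence every cumulant determines the rate for some $s$ and $\alpha$.

### 5.2 Precise Sensors

If $\sigma=0$, the sum in (12) vanishes and not knowing the jitter distribution costs only a constant. For $s-q>2$ and $\tau\ge n^{-1/(2s-1)}$, the minimax rate is $\tau^{s-q}$. Linear methods remain at $\tau^2$, however smooth $m$ is.

## 6. Conclusion

We obtained the minimax rate for a regression function and its derivatives under bounded jitter of unknown distribution, measured by the largest pointwise risk on the closed design interval. The rate is attained by correcting a local polynomial fit with empirical cumulants. Each cumulant of order $2\le j<s-q$ contributes one term.

The results require independent jitter and noise whose distributions do not change with time, as well as known $s$ and $\sigma$. The constants are not optimized and we have not studied numerical performance. The exact rate at a fixed interior point, when a term with $j\ge3$ dominates, remains open.

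## Appendix A. Proofs Of Propositions 1 And 2

For independent centered $\xi_i$ and $k\ge2$, the Marcinkiewicz–Zygmund and Minkowski inequalities give

$$\Big\|\sum_i\xi_i\Big\|_k\le C\sqrt k\Big(\sum_i\|\xi_i\|_k^2\Big)^{1/2}. \tag{13}$$

*Proposition 1.* The fit uses $N\asymp nh$ points. Map them affinely onto $\{1/N,\dots,1\}$, which sends $x$ into $[0,1]$. The normalized Gram matrix of the monomials is positive definite for every $N\ge p+1$ and converges to the Hilbert matrix. Its inverse is therefore uniformly bounded.

Hence $\hat g_r(x)=\sum_iW_iY_i$, where the weights are exact for polynomials of degree $p$, vanish for $|x_i-x|>Ch$, and satisfy $|W_i|\le C/(Nh^r)$. Taylor's formula bounds the bias by $Ch^{s-r}$. Since $|m'|\le1$, we have $\|Y_i-G(x_i)\|_k\le Ck(\sigma+\tau)$. By (13) and (3), the centered part has $k$-norm at most

$$Ck^{3/2}(\sigma+\tau)h^{-r}(nh)^{-1/2}\le Ck^{3/2}h^{s-r}.$$

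*Proposition 2.* Let $P$ be the Taylor polynomial of degree $p$ of $m$ at $x$, and put $G_P=\mathbf EP(\cdot+U)$. With $\Phi(t)=\mathbf Ee^{tU}$ and $\partial$ denoting differentiation, $G_P=\Phi(\partial)P$. Power series in $\partial$ terminate on polynomials, and the first series in (5) is $1/\Phi$. Therefore

$$P(x+u)=\sum_{l=0}^pA_l(u)G_P^{(l)}(x),\qquad P^{(r)}(x)=\sum_{l=0}^{p-r}c_l(\kappa)G_P^{(r+l)}(x).$$

By (2), $|m(x+u)-P(x+u)|\le\tau^s$ and $|g_l(x)-G_P^{(l)}(x)|\le\tau^{s-l}$. Also $|A_l(u)|+|c_l(\kappa)|\le C\tau^l$. Substituting gives (6) and (7).

## Appendix B. Proof Of Theorem 3

If $J\le1$, the result follows from (4) and (7). Let $J\ge2$, so that $p\ge2$. Fix a model and put

$$\rho=\max_{2\le r\le p}|g_r(x_0)|^{1/(s-r)}\le1,\qquad b=|g_1(x_0)|+\rho^{s-1}\le2,$$

$$\beta_j=b^{j-1}\rho^{s-1},\qquad w=\sigma+b\tau.$$

If $Q$ is one of the polynomials $c_l$ or $Q_{\mathbf r}$ and has weight $l\le J$, then for $\theta,\theta'\in\mathcal B$,

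$$|Q(\theta)|\le C\tau^l,\qquad|Q(\theta)-Q(\theta')|\le C\sum_{i=2}^l\tau^{l-i}|\theta_i-\theta_i'|. \tag{14}$$

Both $\hat\kappa$ and $(\kappa_2,\dots,\kappa_J)$ lie in $\mathcal B$. Using (7), (11) and $\tau\le h$,

$$|\hat m_q(x_0)-m^{(q)}(x_0)|\le C\zeta(x_0)h^{s-q}+\sum_{l=2}^J|c_l(\hat\kappa)-c_l(\kappa)|\,\rho^{s-q-l}. \tag{15}$$

Let $A=A(s)$ be a large constant. The constants in Steps 1–4 do not depend on it. In Steps 1–3 we assume

$$n\tau\ge1\quad\text{and}\quad\rho\ge Ah. \tag{16}$$

Among the intervals that the rule of Section 2.3 can select, at most three have length in $(\rho/4,2\rho]$. We call these intervals and their cells *admissible*. They are nonrandom.

**Step 1: the slope varies across each admissible interval.** For $|x-x_0|\le3\rho$, Taylor's formula gives

$$|g_1(x)|\le Cb,\qquad|g_r(x)|\le C\rho^{s-r}\quad(2\le r\le p). \tag{17}$$

In particular $|g_r|\le Cb\rho^{1-r}$ for all $r\ge1$. If $|\mathbf r|>j$, then some $r_i\ge2$, and so

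$$|g_{r_1}\cdots g_{r_j}|\le C\beta_j\rho^{j-|\mathbf r|}. \tag{18}$$

An admissible $I$ contains an interval of length $\rho/8$ with endpoint $x_0$. For $\eta\le1/8$ and the appropriate sign, consider $g_1(x_0\pm\eta\rho t)-g_1(x_0)$ on $0\le t\le1$. It is within $(\eta\rho)^{s-1}$ of a polynomial in $t$ of degree at most $p-1$. By the definition of $\rho$, one coefficient of that polynomial has modulus at least $c\eta^{p-1}\rho^{s-1}$.

All norms on these polynomials are equivalent, and $s>p$. Fixing $\eta$ small therefore shows that the interval $g_1(I)$ has length at least $2d$, where $d=c\rho^{s-1}$.

Let $v=\max_I|g_1|$. Then $v\ge\max\{|g_1(x_0)|,d\}\ge cb$, and $g_1(I)$ contains either $[v-d,v]$ or its negative. The oscillation of $g_1^j$ on $I$ is thus at least

$$v^j-(v-d)^j\ge v^{j-1}d\ge c\beta_j.$$

By (17), $|(g_1^j)'|\le C\beta_j/\rho$, so $g_1^j$ varies by at most $C\beta_j/M$ on a cell. Fix $M=M(s)$ large. Then for each $j$ there are two cells such that all values of $g_1^j$ on one exceed all values on the other by at least $c_*\beta_j$, where $c_*=c_*(s)>0$.

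**Step 2: the error in (8).** Let $|x-x_0|\le3\rho$ and $V=\sum_{r=1}^pg_r(x)A_r(U)$. By (17) and $\tau\le\rho$, we have $|V|\le Cb\tau$. By (6),

$$|m(x+U)-G(x)-V|\le C\tau^s\le Cb\tau.$$

Cumulants of order $j\ge2$ are multilinear and invariant under shifts. Hence the $j$th cumulants of $m(x+U)$ and $V$ differ by at most

$$C(b\tau)^{j-1}\tau^s=C\beta_j\rho^j(\tau/\rho)^{s+j-1}.$$

Expand $\operatorname{cum}_j(V)$ by multilinearity. The terms with $|\mathbf r|\le J$ sum to $\kappa_jg_1^j+\Psi_j(g;\kappa)$. By (18), the others total at most $C\beta_j\rho^j(\tau/\rho)^{J+1}$. Since $J+1\ge s-q$ and $\tau\le h\le\rho$,

$$\big|K_j(x)-\operatorname{cum}_j(e)-\kappa_jg_1(x)^j-\Psi_j(g(x);\kappa)\big|\le C\beta_j\rho^j(h/\rho)^{s-q}. \tag{19}$$

**Step 3: accuracy of the empirical cumulants.** By (7) and (17), $|m''|\le C\rho^{s-2}$ within distance $3\rho$ of $x_0$. Let $z_t$ lie in an admissible interval. For $A$ large, all points within $\tau+3J/n$ of $z_t$ are in that range.

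For $i$ in block $t$, put $Y_i^\circ=m(z_t+U_i)+e_i$, and define $D^\circ$ and $T^\circ$ from these variables. Using $n\tau\ge1$,

$$|Y_i-Y_i^\circ-(x_i-z_t)m'(z_t)|=\Big|\int_{z_t}^{x_i}\{m'(y+U_i)-m'(z_t)\}\,dy\Big|\le\frac{C\tau\rho^{s-2}}n\le\frac{Cw}{n\rho}.$$

Second differences annihilate affine functions, so $|D_{t,a}-D^\circ_{t,a}|\le Cw/(n\rho)$. By Step 2, $|m(z_t+U)-G(z_t)|\le Cb\tau$, so $\|D^\circ_{t,a}\|_k\le Ckw$.

The statistic (9) is a homogeneous polynomial of degree $j$, and $\mathbf ET^\circ_{j,t}=K_j(z_t)$. It follows that

$$|\mathbf ET_{j,t}-K_j(z_t)|\le\frac{Cw^j}{n\rho},\qquad\|T_{j,t}\|_k\le Ck^jw^j.$$

Since $n\rho\ge A$, each admissible cell contains at least $cn\rho$ of the $z_t$. Different blocks are independent, so (13) gives

$$\big\|\text{cell mean of }T_{j,t}-K_j(z_t)\big\|_k\le Ck^C\frac{w^j}{\sqrt{n\rho}}. \tag{20}$$

**Step 4: stability of system (10).** If (16) fails, put $Z=\zeta(x_0)$. Otherwise let $Z$ be the largest of

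- $\zeta(x_0)$;
- the means of $\zeta(z_t)^J$ over admissible cells;
- the moduli of the cell means in (20), for $2\le j\le J$, each divided by $w^j/\sqrt{n\rho}$.

There are at most $C$ such quantities. By (4) and (20),

$$Z\ge1,\qquad\|Z\|_k\le Ck^C\quad(k\ge2).$$

It thus suffices to prove, for every outcome, that the left side of (15) is at most $CZ^CR_n$. In this step and the next, assume

$$n\tau\ge1\quad\text{and}\quad\rho\ge AZ^{1/(s-p)}h. \tag{21}$$

Then (16) holds. Put $\omega=(h/\rho)^{s-p}$, so that $Z\omega\le A^{-(s-p)}$ and $|\hat g_r-g_r|\le\zeta\omega\rho^{s-r}$. For $A$ large, this gives $\rho/2\le\hat\rho\le2\rho$, so the selected interval is admissible.

Let $\Delta_{\mathbf r}=|\hat g_{r_1}\cdots\hat g_{r_j}-g_{r_1}\cdots g_{r_j}|$, evaluated at $z_t\in I$, for any $\mathbf r$ with $j\le|\mathbf r|\le J$. Expanding the product and using (17),

$$\Delta_{\mathbf r}\le C\zeta^J\omega\,\beta_j\rho^{j-|\mathbf r|}.$$

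Average this over cells. With Step 1 and $A$ large, we obtain

$$\Lambda_j[\hat g_1^{\,j}]\ge\tfrac12c_*\beta_j,\qquad|\Lambda_j[\hat g_{r_1}\cdots\hat g_{r_j}]|\le C\beta_j\rho^{j-|\mathbf r|}\quad(j<|\mathbf r|\le J). \tag{22}$$

In particular, $\hat\kappa$ is defined by (10).

We also have $|g_r|\tau^r\le Cb\tau$ and $|\hat g_r-g_r|\tau^r\le\zeta h^{s-1}\tau\le\zeta b\tau$ for $r\ge1$. A second expansion of the product gives

$$\tau^{|\mathbf r|}\Delta_{\mathbf r}\le C\zeta^J(b\tau)^{j-1}h^{s-1}\tau\le C\zeta^J\beta_j\rho^j(h/\rho)^{s-q}. \tag{23}$$

Since $\operatorname{clip}_j$ is 1-Lipschitz and fixes $\kappa_j$,

$$|\hat\kappa_j-\kappa_j|\le\frac{\big|\Lambda_j[T_j-\kappa_j\hat g_1^{\,j}-\Psi_j(\hat g;\kappa)]\big|+\big|\Lambda_j[\Psi_j(\hat g;\kappa)-\Psi_j(\hat g;\hat\kappa)]\big|}{\Lambda_j[\hat g_1^{\,j}]}.$$

Write

$$\delta_j=\frac{|\hat\kappa_j-\kappa_j|}{\rho^j},\qquad\delta=\sum_{j=2}^J\delta_j,\qquad\varepsilon_j=\frac{w^j}{\beta_j\rho^j\sqrt{n\rho}}.$$

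The contrast $\Lambda_j$ removes $\operatorname{cum}_j(e)$. By (19), (23) and the definition of $Z$, the first term of the numerator is at most

$$CZ\beta_j\rho^j\{\varepsilon_j+(h/\rho)^{s-q}\}.$$

By (14), (22) and $\tau/\rho\le1/A$, the second is at most

$$C\beta_j\rho^j\sum_{l=j+1}^J\sum_{i=2}^l(\tau/\rho)^{l-i}\delta_i\le C\beta_j\rho^j\Big(\sum_{i>j}\delta_i+\frac\delta A\Big).$$

Clipping also gives $\delta_j\le C(\tau/\rho)^j$. Combining these bounds,

$$\delta_j\le CZ\Gamma+C\sum_{i>j}\delta_i+\frac{C\delta}A,\qquad\Gamma=(h/\rho)^{s-q}+\sum_{l=2}^J\min\{\varepsilon_l,(\tau/\rho)^l\}.$$

Downward induction from $j=J$ yields $\delta\le C'(Z\Gamma+\delta/A)$, with $C'$ independent of $A$. Taking $A\ge2C'$ gives $\delta\le CZ\Gamma$. By (14), the sum in (15) is at most $C\rho^{s-q}\delta\le CZ\rho^{s-q}\Gamma$.

**Step 5: $\rho^{s-q}\Gamma\le CR_n$.** Let $\bar h_j$ be the second entry of the minimum defining $h_j$ in (12). From $w^j\le C(\sigma^j+b^j\tau^j)$ and $\rho^{s-1}\le b\le2$,

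$$\varepsilon_j\le C\Big(\frac\tau\rho\Big)^j\Big(\frac{\bar h_j}\rho\Big)^{j(s-1)+1/2}+\frac{C\tau^j}{\rho^{s-1+j}\sqrt{n\rho}}.$$

After multiplication by $\rho^{s-q}$, the second term is at most

$$C\tau\rho^{-q}(n\rho)^{-1/2}\le C\tau h^{-q}(nh)^{-1/2}\le Ch^{s-q}.$$

For the first term, note that $0<s-q-j<j(s-1)+1/2$ and $\rho\le1$. Therefore

$$\tau^j\rho^{s-q-j}\min\big\{1,(\bar h_j/\rho)^{j(s-1)+1/2}\big\}\le\tau^j\min\{\rho,\bar h_j\}^{s-q-j}\le\tau^jh_j^{s-q-j}.$$

Under (21), the error is thus at most $CZR_n$.

**Step 6: the remaining cases.** By (14), the sum in (15) is always at most $C\sum_{l=2}^J\tau^l\rho^{s-q-l}$.

If $\rho<AZ^{1/(s-p)}h$, this is at most $CZ^Ch^{s-q}$.

If $n\tau<1$, we bound it by $C\tau^2$. In that case (3) gives $h\ge\tau^{3/(2s+1)}$, so $h^{s-q}\ge h^s\ge\tau^2$.

In all cases the error is at most $CZ^CR_n$, which proves the theorem.

## Appendix C. Proof Of Theorem 4

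We use the two-point method (Tsybakov, 2009, Chapter 2). Let $H_i^2=\int(\sqrt{dP_{0,i}}-\sqrt{dP_{1,i}})^2$, where $P_{0,i}$ and $P_{1,i}$ are the laws of $Y_i$ under two models in $\mathcal M_0$. If $\sum_iH_i^2\le1/4$, the joint laws are within total variation distance $1/2$, and

$$L(x_0)\ge\tfrac14|m_0^{(q)}(x_0)-m_1^{(q)}(x_0)|.$$

Let $\varphi$ be smooth, supported in $(-1/2,1/2)$ and equal to $e^t$ on $[-1/4,1/4]$. For $0<\lambda\le1$ put

$$f_\lambda(x)=\eta\lambda^s\varphi((x-x_0)/\lambda).$$

Here $\eta=\eta(s)$ is a small constant, chosen so that all regression functions below lie in $\Sigma_s$ and all Hellinger sums are at most $1/4$.

**Step 1: the term $h^{s-q}$.** We distinguish which entry attains the maximum in (3). In each case the two models have the same jitter distribution, and their $q$th derivatives at $x_0$ differ by at least $ch^{s-q}$. In the first three cases $x_0\in[0,1]$ is arbitrary.

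*(i) $h=(\sigma^2/n)^{1/(2s+1)}$.* Take $U=0$, $m_0=0$ and $m_1=f_h$. Then $\sum_iH_i^2\le Cnh\,\eta^2h^{2s}/\sigma^2=C\eta^2$.

*(ii) $h=(\tau^2/n)^{1/(2s+1)}$.* Let $U$ have density $\chi^2$, where $\chi(u)=\tau^{-1/2}\cos(\pi u/(2\tau))$ on $[-\tau,\tau]$ and $\chi=0$ elsewhere. Put $S(x)=x+f_h(x)$, $m_0(x)=x/2$ and $m_1=S/2$. Since $h^s=\tau/\sqrt{nh}\le\tau$, we have $|f_h|\le\tau$ and $|f_h'|\le1/2$.

Apply the bijection $y\mapsto S^{-1}(2y)$ to $m_0(x_i+U)$ and $m_1(x_i+U)$. The square roots of the resulting densities are

$$\chi(t+f_h(t)-x_i)\sqrt{1+f_h'(t)}\qquad\text{and}\qquad\chi(t-x_i).$$

Both vanish for $|t-x_i|>2\tau$. As $\tau\le h$, they differ by at most $C\eta\tau^{-1/2}h^s/\tau$. Adding independent noise cannot increase the Hellinger distance, so $H_i^2\le C\eta^2h^{2s}/\tau^2$. Moreover $H_i=0$ unless $|x_i-x_0|\le2h$. Hence $\sum_iH_i^2\le C\eta^2$.

*(iii) $h=\tau$.* Let $U$ be uniform on $[-\tau,\tau]$, and take

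$$m_0(x)=-m_1(x)=\eta\tau^s\cos\big(\pi(x-x_0)/\tau-q\pi/2\big).$$

The phase is uniform over a full period, so the two laws of the data coincide.

*(iv) $h=1/n$.* Take $x_0=1/(2n)$, $U=0$, $m_0=0$ and $m_1=f_h$. The functions agree at all design points.

**Step 2: the $j$th term at $x_0=1$.** Let $2\le j\le J$ and $\tau>0$. If $h_j\le h$, the term is at most $h^{s-q}$ and Step 1 covers it. Assume $\lambda:=h_j>h$. Then $\sigma>0$, $n\lambda\ge1$ and $\epsilon:=\tau/\lambda\le1$.

We match moments of Gaussian mixtures, a device used for example by Lepski et al. (1999) and Wu and Yang (2020). For $a\in\{0,1\}$, let $V_a$ take the value $l/j$ with probability $2^{1-j}\binom jl$, for $0\le l\le j$ with $l\equiv a\pmod2$. By the mean value theorem for finite differences, every smooth $F$ satisfies

$$|\mathbf EF(V_0)-\mathbf EF(V_1)|=2^{1-j}j^{-j}|F^{(j)}(\xi)|\quad\text{for some }\xi\in[0,1]. \tag{24}$$

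Let $E$ be a smooth function that equals $e^t$ for $t\le1$ and is constant for $t\ge2$. Put $\gamma_a=\mathbf E\log(1+\epsilon V_a)\in[0,1]$, and define model $a$ by

$$U=\lambda\{\log(1+\epsilon V_a)-\gamma_a\},\qquad m_a(x)=\eta\lambda^se^{\gamma_a}E\Big(\frac{x-1}\lambda\Big).$$

Then $\mathbf EU=0$, $|U|\le\lambda\epsilon=\tau$ and $m_a\in\Sigma_s$. Applying (24) to $F(v)=\log(1+\epsilon v)$ gives $|\gamma_0-\gamma_1|\ge c\epsilon^j$. Hence

$$|m_0^{(q)}(1)-m_1^{(q)}(1)|\ge c\lambda^{s-q}\epsilon^j=c\,\tau^jh_j^{s-q-j}.$$

Since $x_i+U\le1+\lambda$, every observation falls where $m_a$ is exponential. Thus

$$m_a(x_i+U)=\eta\lambda^se^{(x_i-1)/\lambda}(1+\epsilon V_a).$$

The first $j-1$ moments of $Y_i$ therefore agree in the two models at all design points simultaneously. Up to a shift common to both models, $Y_i/\sigma$ is $t_iV_a$ plus a standard normal variable, where

$$t_i=\eta\,\frac{\tau\lambda^{s-1}}\sigma\,e^{(x_i-1)/\lambda}\le\eta\,(n\lambda)^{-1/(2j)}e^{(x_i-1)/\lambda}\le1.$$

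The first inequality follows from the definition of $h_j$.

Let $\phi$ be the standard normal density and $p_a(y)=\mathbf E\phi(y-t_iV_a)$. By (24), and since $0\le t_iV_a\le1$,

$$|p_0(y)-p_1(y)|\le Ct_i^j(1+|y|)^je^{|y|}\phi(y),\qquad p_0(y)\ge ce^{-|y|}\phi(y).$$

Consequently $H_i^2\le\int(p_0-p_1)^2/p_0\le Ct_i^{2j}$, and

$$\sum_iH_i^2\le\frac{C\eta^{2j}}{n\lambda}\sum_{l\ge0}e^{-l/(n\lambda)}\le C\eta^{2j}.$$

Thus $L(1)\ge c\tau^jh_j^{s-q-j}$. Since (12) has at most $C$ terms, Steps 1 and 2 prove the assertions about $\sup_xL(x)$ and $L(1)$.

**Step 3: the term $j=2$ at any $x_0$.** Let $s-q>2$, $\tau>0$ and $h>1/n$. By Step 1 we may assume $\lambda:=h_2\ge4h$. In model 1, take $m_1=f_\lambda$ and $U=\pm\tau$ with equal probabilities. In model 0, take $U=0$ and

$$m_0(x)=\tfrac12\{f_\lambda(x+\tau)+f_\lambda(x-\tau)\}.$$

The $q$th derivatives at $x_0$ differ by $\eta\lambda^{s-q}\{\cosh(\tau/\lambda)-1\}\ge c\tau^2\lambda^{s-q-2}$.

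Up to a common shift, $Y_i/\sigma$ is $\mathcal N(0,1)$ in model 0 and an equal mixture of $\mathcal N(\pm t_i,1)$ in model 1. Here

$$|t_i|\le C\eta\tau\lambda^{s-1}/\sigma\le C\eta(n\lambda)^{-1/4},$$

and at most $Cn\lambda$ of the $t_i$ are nonzero. The chi-squared divergence of the mixture from $\mathcal N(0,1)$ is $\cosh(t_i^2)-1\le t_i^4$. Therefore $\sum_iH_i^2\le C\eta^4$, which completes the proof.

## Appendix D. Proofs Of Corollaries 5 And 6

*Corollary 5.* Theorems 3 and 4 give $\mathcal R\asymp R_n$.

If the jitter distribution is known, use (11) with $\kappa$ in place of $\hat\kappa$. By (4) and (7), its risk is at most $Ch^{s-q}$. Step 1 of Appendix C gives the matching lower bound, since each pair of models there shares its jitter distribution.

By (4) and (7), the linear estimator $\hat g_q$ has risk at most $C(h^{s-q}+\tau^2)$. Conversely, $\mathcal R_{\rm lin}\ge\mathcal R\ge ch^{s-q}$. Now compare $m_1(x)=\frac12\cos(x-x_0-q\pi/2)$ under $U=\pm\tau$ with $m_0=\cos(\tau)\,m_1$ under $U=0$. These models have the same $G$, so a linear estimator has the same mean in both. The targets differ by $(1-\cos\tau)/2\ge c\tau^2$. In one of the models the bias, and hence the risk, is at least $c\tau^2$.

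*Corollary 6.* Let $a^*$ be the largest index with $\tau_{a^*}\ge\tau$. Theorem 3 applies to every estimator with $a\le a^*$. By Markov's inequality with $k=2\log n$, each of their intervals misses $m^{(q)}(x_0)$ with probability at most $n^{-2}$ when $C_0$ is large. So with probability at least $1-1/n$ they all contain it. On this event $\tilde m_q(x_0)$ lies in the interval with index $a^*$, and its error is at most $2(\log n)^{C_0}R_n(\tau_{a^*})$.

If $\tau_{a^*}\le2\tau$, then (3) and (12) give $R_n(\tau_{a^*})\le CR_n(\tau)$. Otherwise $a^*$ is the last index and $\tau_{a^*}\le n^{-s}$. Its bandwidth is then $\max\{1/n,(\sigma^2/n)^{1/(2s+1)}\}$, and its sum in (12) is at most $Cn^{-2s}$. Again $R_n(\tau_{a^*})\le CR_n(\tau)$.
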